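# A classification of noise-tolerant fairness measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensitive feature used to measure a classifier's fairness is often recorded with noise. Lamy et al. (2019) showed that, for the mean-difference score and two groups, mutually contaminated noise can be undone by changing the fairness tolerance. This raises the question of which other fairness measures can be corrected in this way. We answer it for all continuous measures. For two groups there are exactly two families, up to a monotone change of scale: homogeneous functions of the $2\times2$ minors of the group-wise outcome distributions, and generalised disparate impact ratios. Tolerance to just two generic noise levels already forces this form. The first family contains measures of predictive parity, calibration and equalised odds. For three or more groups, every noise-tolerant measure vanishes as soon as two of the groups have the same outcome distribution. We finally determine the restricted noise models under which a measure of the differences between group rates can avoid this obstruction.

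## 1 Introduction

Fairness-aware classification seeks an accurate classifier whose unfairness, according to some chosen measure, is at most a tolerance $\tau$. When group membership is misreported, or randomised for privacy, each observed group is a mixture of the true ones. Lamy et al. (2019) noticed that for two groups with mixing rates $\alpha,\beta$, the mean-difference score is simply multiplied by $1-\alpha-\beta$. One may therefore keep one's fair learner and tighten its tolerance.

Their identity also implies that noise never changes *which of two classifiers is fairer*. This is useful even when the noise rates cannot be estimated. It is natural to ask what makes the mean-difference score behave so well, and what could replace it when it does not apply. Two scenarios motivate the question:

1. Suppose we care about precision, calibration or AUC. None of these is an average loss over a group.
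2. Suppose the sensitive feature is categorical. There are then many ways to summarise the disparities in one number, and we would like one that survives noise.

We call a measure *noise-tolerant* if noise changes it by some increasing function, which need not be linear. Our contributions are:

**(C1)** We classify the continuous noise-tolerant measures for two groups (Theorem 1). Up to a change of scale and an exchange of the groups, only two corrections can occur:
$$\tau\mapsto(1-\alpha-\beta)\,\tau\qquad\text{and}\qquad\tau\mapsto\frac{(1-\alpha-\beta)\,\tau}{1+\beta\tau}.$$

**(C2)** We deduce a converse to the theorem of Lamy et al.: the absolute gap in a statistic is noise-tolerant only if it is a mean-difference score. Parity of a statistic can nonetheless be measured in *some* noise-tolerant way exactly when the statistic has convex level sets (Corollary 2).

**(C3)** We classify the noise-tolerant measures for three or more groups, and find that none detects all disparities (Theorem 3). We then characterise the restricted noise models for which a measure based on rate differences can do so (Theorem 4).

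We discuss earlier work in §2 and set up the problem in §3. We state the results in §4 and illustrate them in §5. Proofs are in Appendix A.

## 2 Related work

### 2.1 Fairness with noisy sensitive features

Mozannar et al. (2020) show that randomised response preserves *exact* parity for several criteria, including equal false discovery rates, with any number of groups. To measure approximate parity, they invert the known noise matrix. Celis et al. (2021) also use a known noise matrix, and build denoised constraints for linear-fractional metrics and non-binary features. Wang et al. (2020) enforce fairness over an uncertainty set of group assignments.

These works fix a measure and design a correction for it. We determine all the measures for which a change of tolerance is a sufficient correction. Categorical features were listed as future work by Lamy et al.

### 2.2 Noise-invariant performance measures

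The mutually contaminated (MC) model is due to Scott et al. (2013). Menon et al. (2015) show that it changes the balanced error and the AUC affinely, and they single out the balanced error by immunity properties of this kind. Xu et al. (2019) and Kong (2020) use the determinant of a joint distribution because noise multiplies it by a constant. The fact that determinants are noise-tolerant is thus not new. Our main results are the converses, which assume no formula, convexity or smoothness for either the measure or the correction.

Our proofs borrow several ideas. Deriving a functional form from invariance goes back at least to Luce (1959). The half-space argument of Lemma 6 comes from the theory of Lie semigroups (Hilgert et al., 1989). The groups in Theorem 4 also arise for operator-stable laws (Sharpe, 1969; Hudson et al., 1986). Convexity of level sets is the classical criterion for a statistic to be *elicitable*, that is, the minimiser of an expected loss (Osband, 1985; Lambert et al., 2008).

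## 3 Background and notation

### 3.1 Fairness measures

Let $\Omega$ be a finite set of outcomes, such as predictions or (score, label) pairs. Let $\mathcal P$ be a nonempty convex set of distributions on $\Omega$ that is open in its affine hull. By default, $\mathcal P$ consists of all distributions with full support.

With $k\ge2$ groups, a classifier determines a *profile* $P\in\mathcal P^k$. This is the matrix whose row $P_a$ is the outcome distribution in group $a$. We write $\mathbb E_a$ for expectation under $P_a$. For equality of opportunity, one may condition all rows on $Y=1$, as Lamy et al. do.

A *fairness measure* is a continuous function $\Lambda:\mathcal P^k\to[0,\infty)$ that vanishes when all rows are equal. It is *faithful* if it vanishes only then. We do not require symmetry between the groups, so one-sided measures are allowed. The mean-difference score of a loss $\ell:\Omega\to\mathbb R$ is $|\mathbb E_0\ell-\mathbb E_1\ell|$.

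Measures $\Lambda$ and $\varphi\circ\Lambda$ are *equivalent* if $\varphi$ is continuous and strictly increasing with $\varphi(0)=0$. Equivalent measures define the same family of constraints.

### 3.2 Mutually contaminated noise

A *noise matrix* is a row-stochastic $k\times k$ matrix $M$ with $\det M>0$. Under MC noise we observe the profile $MP$ in place of $P$. For two groups,
$$M=\begin{pmatrix}1-\beta&\beta\\ \alpha&1-\alpha\end{pmatrix},\qquad \gamma:=\det M=1-\alpha-\beta. \tag{1}$$

We say that $\Lambda$ *tolerates* $M$ if there is a strictly increasing function $g_M$ on the range of $\Lambda$ such that
$$\Lambda(MP)=g_M(\Lambda(P))\qquad\text{for all }P\in\mathcal P^k. \tag{2}$$
The clean constraint $\Lambda(P)\le\tau$ is then the same as the noisy constraint $\Lambda(MP)\le g_M(\tau)$. An equivalent form of (2) is that, for all profiles $P,Q$,
$$\Lambda(P)\le\Lambda(Q)\iff\Lambda(MP)\le\Lambda(MQ). \tag{3}$$
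A measure is *noise-tolerant* if it tolerates every noise matrix.

## 4 Fairness measures under sensitive attribute noise

### 4.1 Two families of measures

**Determinantal measures.** Let $\wedge P$ be the vector of $k\times k$ minors of $P$, taken to be zero if $|\Omega|<k$. A fairness measure is *determinantal* if it has the form $F(P)=N(\wedge P)$, where $N(tw)=tN(w)$ for all $t\ge0$. Noise multiplies each minor by $\det M$, so
$$F(MP)=\det(M)\,F(P). \tag{4}$$

For two groups the minors are $[\omega,\omega']=P_0(\omega)P_1(\omega')-P_0(\omega')P_1(\omega)$. For any linear-fractional statistic $\theta_a=\mathbb E_a\ell/\mathbb E_a\ell'$,
$$\sum_{\omega,\omega'}\ell(\omega)\ell'(\omega')\,[\omega,\omega']=(\mathbb E_0\ell')(\mathbb E_1\ell')\,(\theta_0-\theta_1). \tag{5}$$
The absolute value of (5) is therefore determinantal. The case $\ell'=1$ is the mean-difference score.

**Ratio measures.** Let $k=2$. To some of the oriented lines $L$ that meet $\mathcal P$, assign a *pole* $C(L)\in L$ that precedes every point of $L\cap\mathcal P$. If $P_0\ne P_1$ and the line $L$ from $P_0$ to $P_1$ has a pole, set
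$$F(P)=\frac{\|P_1-C(L)\|}{\|P_0-C(L)\|}-1.$$
Otherwise set $F(P)=0$. When $F$ is continuous, we call both $F$ and its mirror image $F(P_1,P_0)$ *ratio measures*.

Noise preserves the oriented line. It multiplies $\|P_1-P_0\|$ by $\gamma$ and adds $\beta\|P_1-P_0\|$ to $\|P_0-C(L)\|$. Hence
$$F(MP)=\frac{\gamma F(P)}{1+\beta F(P)}, \tag{6}$$
with $\alpha$ in place of $\beta$ for the mirror image.

One example is the one-sided disparate impact $(\mathbb E_1\ell/\mathbb E_0\ell-1)_+$ for a nonzero $\ell\ge0$. Its pole is the point where the expectation of $\ell$ vanishes. Another is $\max_\omega P_1(\omega)/P_0(\omega)-1$, whose pole is the point where $L$ enters the simplex.

### 4.2 Binary sensitive attributes

There are no other noise-tolerant measures, and two noise levels are enough to exclude them.

**Theorem 1.** *Let $k=2$. Let $M_1,M_2$ be noise matrices such that $\alpha_1\beta_2\ne\alpha_2\beta_1$ and $\log\gamma_1/\log\gamma_2$ is irrational. For a fairness measure $\Lambda$, the following are equivalent:*

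*(i) $\Lambda$ tolerates $M_1$ and $M_2$;*

*(ii) $\Lambda$ is noise-tolerant;*

*(iii) $\Lambda$ is equivalent to a determinantal measure or to a ratio measure.*

*If these hold and $\Lambda$ is symmetric in the two groups, then it is equivalent to a determinantal measure.*

Thus the factor $1-\alpha-\beta$ is universal: on a suitable scale, it is the correction for every symmetric noise-tolerant measure.

Many fairness criteria ask that some statistic $\theta$ be equal across groups. For these, the theorem takes the following form.

**Corollary 2.** *Let $k=2$, and let $\theta:\mathcal P\to\mathbb R$ be continuous.*

*(a) The gap $|\theta(P_0)-\theta(P_1)|$ is noise-tolerant if and only if $\theta$ is the expectation of a fixed loss.*

*(b) Suppose $\theta$ is not constant on any nonempty open subset of $\mathcal P$. Some noise-tolerant measure has zero set $\{\theta(P_0)=\theta(P_1)\}$ if and only if the level sets of $\theta$ are convex.*

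This sorts the usual statistics into three kinds. Selection rate and accuracy have noise-tolerant gaps. Precision and $F$-score do not, but their weighted gaps (5) are noise-tolerant. For parity of within-group AUC, no noise-tolerant measure exists (§5.1).

### 4.3 Categorical sensitive attributes

With more groups the ratio family disappears, and what remains is of little use for fairness.

**Theorem 3.** *Let $k\ge3$, and let $\Lambda$ be a fairness measure.*

*(a) Fix a positive probability vector $\pi$. Suppose $\Lambda$ tolerates all noise matrices near the identity that satisfy $\pi^\top M=\pi^\top$. Then $\Lambda(P)=0$ whenever the rows of $P$ are linearly dependent.*

*(b) $\Lambda$ tolerates all noise matrices near the identity if and only if it is equivalent to a determinantal measure.*

Such a measure reports perfect fairness whenever two groups have the same outcome distribution, however the others are treated. If the outcome is a binary prediction, the measure is identically zero.

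Part (a) shows that this obstruction survives a much weaker definition of tolerance. Suppose the noise only flips the attribute $A$ with group-dependent probabilities. Suppose also that both the measure and the correction may depend on the joint law of $(A,Y)$. Consider a population with group proportions $\pi$ and a common base rate, and let $\mathcal P$ be the full-support confusion matrices with that base rate. Any $M$ in (a) results from reporting group $a$ as $z$ with probability $\pi_zM_{za}/\pi_a$. This leaves the law of $(A,Y)$ unchanged, so (a) still applies.

### 4.4 Restricted noise models

One may instead assume something about the noise. Take binary outcomes, so that a profile is a vector $p\in(0,1)^k$ of group rates. Call a measure *difference-based* if it depends only on the differences $p_a-p_b$, that is, on the class of $p$ in $V=\mathbb R^k/\mathbb R\mathbf 1$. Every noise matrix acts on $V$, with the same determinant.

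**Theorem 4.** *Let $\mathcal M$ be any set of noise matrices, at least one of which has all entries positive. The following are equivalent:*

*(i) some faithful difference-based measure tolerates every $M\in\mathcal M$;*

*(ii) there are an inner product on $V$ and a linear map $B:V\to V$ with real negative eigenvalues such that every $M\in\mathcal M$ acts on $V$ as*
$$M=e^{t_MB}O_M,\qquad t_M\ge0,\quad O_M\text{ orthogonal},\quad O_MB=BO_M.$$

*In this case the measure can be chosen to satisfy (4) for all $M\in\mathcal M$, with each constraint $F\le\tau$ given by an ellipsoid in $V$.*

So a single positive noise matrix can always be accommodated. A family can be accommodated exactly when, apart from orthogonal maps, it has one intensity parameter.

For unrestricted noise one must settle for approximate tolerance. Here the familiar largest gap, $\operatorname{osc}(p)=\max_ap_a-\min_ap_a$, is optimal.

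**Proposition 5.** *Let $k\ge3$ and $0<\rho<1/2$. If $M_{aa}\ge1-\rho$ for all $a$, then*
$$(1-2\rho)\operatorname{osc}(p)\le\operatorname{osc}(Mp)\le\operatorname{osc}(p).$$
*For every faithful difference-based $\Lambda$ that is positively homogeneous of degree one, there is such an $M$ for which $\Lambda(Mp)/\Lambda(p)$ takes both values $1$ and $1-2\rho$.*

### 4.5 Algorithmic implications

The reduction of Lamy et al. extends to every measure in Theorem 1. One estimates the noise rates, changes the tolerance by (4) or (6), and calls any learner that supports the chosen constraint. By the same theorem, an exact reduction of the form (2) exists for no other continuous measure.

If the noise affects only the recorded attribute, accuracy is unchanged. By (3), the Pareto-optimal classifiers for accuracy and fairness are then the same on the clean and noisy distributions. No noise estimate is needed to identify them.

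## 5 Case studies

The following examples are exact calculations at the distribution level.

### 5.1 Case study: confusion matrices

Let $\Omega=\{\mathrm{TP},\mathrm{FN},\mathrm{FP},\mathrm{TN}\}$, with base rates $b_a$ and selection rates $s_a$. Four standard criteria are single minors:

| Minor | Value |
|---|---|
| $[\mathrm{TP},\mathrm{FN}]$ | $b_0b_1\times$ gap in true positive rate |
| $[\mathrm{FP},\mathrm{TN}]$ | $(1-b_0)(1-b_1)\times$ gap in false positive rate |
| $[\mathrm{TP},\mathrm{FP}]$ | $s_0s_1\times$ gap in precision |
| $[\mathrm{TN},\mathrm{FN}]$ | $(1-s_0)(1-s_1)\times$ gap in negative predictive value |

Any norm of the first two measures equalised odds. Any norm of the last two measures equal calibration across groups. All these measures scale by the same factor $1-\alpha-\beta$, with no need for label-specific noise rates.

The weights cannot be dropped. Take $b_0=b_1=1/2$ and $\alpha=\beta=0.15$, and compare two classifiers:

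| | $(s_0,s_1)$ | Precisions | Clean gap | Noisy gap | Clean minor | Noisy minor |
|---|---|---|---|---|---|---|
| $f$ | $(0.4,0.4)$ | $(0.75,0.55)$ | 0.2 | 0.140 | 0.032 | 0.0224 |
| $f'$ | $(0.5,0.05)$ | $(0.7,0.4)$ | 0.3 | 0.103 | 0.0075 | 0.00525 |

Noise reverses the order of the precision gaps, but multiplies both minors by $0.7$. At the same noise level, applying (6) in each direction turns the 80% rule into an 85.6% rule on the noisy data.

For a binary prediction, the AUC is the average of the true positive and true negative rates. Let these rates be $(0.9,0.5)$ in a group with base rate $0.8$, and $(0.5,0.9)$ in a group with base rate $0.2$. Both groups have AUC $0.7$, while their equal mixture has AUC $0.82$. By Corollary 2(b), AUC parity has no noise-tolerant measure.

### 5.2 Case study: intersectional privacy

Suppose $r$ binary attributes define $2^r$ equally frequent groups, and attribute $j$ is independently flipped with probability $\rho_j\in(0,1/2)$. Noise multiplies the Fourier coefficient $\hat p(S)$ of the rate vector by $\prod_{j\in S}(1-2\rho_j)$. If the attributes share a rate $\rho$, known or not, then
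$$F(p)=\max_{S\neq\emptyset}|\hat p(S)|^{1/|S|}$$
is faithful and scales by exactly $1-2\rho$.

Now let $r=2$, and suppose we know that the rates are two distinct numbers $\rho,\rho'$, but not which attribute has which. The two candidate matrices $M,M'$ have equal determinants, so Theorem 4(ii) would make $M^{-1}M'$ orthogonal. However, this matrix has the eigenvalue $(1-2\rho')/(1-2\rho)$. No faithful difference-based measure tolerates both.

## 6 Conclusion and future work

We determined which continuous fairness measures can be corrected for MC noise by changing the tolerance. For two groups, they are the determinantal and ratio measures. For more groups, a useful measure exists only under restrictions on the noise.

Theorem 4 identifies those restrictions for difference-based measures. We leave open the corresponding question for measures that also depend on the overall level of the rates. It would also be interesting to treat classifiers that read the noisy attribute at prediction time, for which the noisy profile need not be $MP$.

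## Appendix A. Proofs of results in the main body

### A.1 Preliminary lemmas

We enlarge the set of noise matrices to a group. Let
$$G=\{M\in\mathbb R^{k\times k}:M\mathbf 1=\mathbf 1,\ \det M>0\},\qquad\mathfrak g=\{X:X\mathbf 1=0\}.$$
Then $G$ is the group of orientation-preserving affine maps of a $(k-1)$-dimensional space. It is connected, and its Lie algebra is $\mathfrak g$. For a positive probability vector $\pi$, define $G_\pi\subset G$ and $\mathfrak g_\pi\subset\mathfrak g$ by the further conditions $\pi^\top M=\pi^\top$ and $\pi^\top X=0$.

Since $\mathcal P$ is relatively open, each profile $P$ has $MP\in\mathcal P^k$ for all $M\in G$ close enough to $I$.

Call $M\in G$ *order-preserving* if (3) holds whenever $P,Q,MP,MQ\in\mathcal P^k$. We use three facts.

- **(F1)** Products of tolerated noise matrices are tolerated. If $U,W$ are tolerated, then $U^{-1}W$ is order-preserving. To see this, apply (3) for $W$ to $P,Q$, and then for $U$ to $U^{-1}WP,\,U^{-1}WQ$.
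- **(F2)** The order-preserving matrices are closed under inverses and under limits in $G$. The first claim is immediate. If $M_j\to M$, the forward implication in (3) passes to the limit by continuity and openness. The reverse implication follows in the same way from $M_j^{-1}\to M^{-1}$.
- **(F3)** If $M$ is order-preserving and $P,MP\in\mathcal P^k$, then $\Lambda(P)=0$ if and only if $\Lambda(MP)=0$. To see this, take $Q$ with equal rows in (3), so that $MQ=Q$.

For a probability vector $\nu$, put $X_\nu=\mathbf 1\nu^\top-I$. Then
$$e^{tX_\nu}P=e^{-t}P+(1-e^{-t})\mathbf 1\nu^\top P.$$
For $t\ge0$ this is a profile, and it converges to a profile with equal rows. Hence
$$\Lambda(e^{tX_\nu}P)\to0\qquad(t\to\infty). \tag{7}$$

**Lemma 6.** *Let $(H,\mathfrak a)$ be $(G,\mathfrak g)$ or $(G_\pi,\mathfrak g_\pi)$. Suppose all matrices in a neighbourhood $\mathcal U$ of $I$ in $H$ are order-preserving.*

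*(a) For $X\in\mathfrak a$, the function $t\mapsto\Lambda(e^{tX}P)$ is constant or strictly monotone on the largest interval $J\ni0$ on which it is defined.*

*(b) Let $\mathfrak h_P$ be the set of $X\in\mathfrak a$ for which this function is constant. If $\Lambda(P)>0$, then $\mathfrak h_P$ is a Lie subalgebra of codimension one that contains no $X_\nu$.*

*(c) The set $\mathfrak h_P$ depends only on $\Lambda(P)$. Moreover, $\mathfrak h_{MP}=M\mathfrak h_PM^{-1}$ whenever $M\in\mathcal U$ and $MP\in\mathcal P^k$.*

*Proof.* (a) Call the function $\psi$, and fix $\delta>0$ smaller than the length of the open interval $J$. Apply $e^{sX}$, for small $s$, to the pair $e^{tX}P,\,e^{(t+\delta)X}P$. This shows that the sign of $\psi(t+\delta)-\psi(t)$ is locally constant in $t$. It is therefore a constant $\sigma(\delta)\in\{-1,0,1\}$.

Splitting an increment into $n$ equal steps gives $\sigma(\delta)=\sigma(\delta/n)$. If some $\sigma(\delta)$ is zero, then $\psi$ has arbitrarily small periods and is constant by continuity. Otherwise $\psi$ is injective and continuous, hence strictly monotone.

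(b) Fix an operator norm. Choose $r>0$ such that every $M\in H$ with $\|M-I\|\le e^r-1$ lies in $\mathcal U$ and has $MP\in\mathcal P^k$. This covers every product $e^{Y_1}\cdots e^{Y_n}$ with $Y_i\in\mathfrak a$ and $\sum_i\|Y_i\|\le r$. For such a product,
$$\Lambda(e^{Y_i}P)\ge\Lambda(P)\ \text{ for all }i\quad\Longrightarrow\quad\Lambda(e^{Y_1}\cdots e^{Y_n}P)\ge\Lambda(P). \tag{8}$$
Indeed, by induction $\Lambda(e^{Y_2}\cdots e^{Y_n}P)\ge\Lambda(P)$. Applying $e^{Y_1}$ to both profiles gives $\Lambda(e^{Y_1}\cdots e^{Y_n}P)\ge\Lambda(e^{Y_1}P)\ge\Lambda(P)$. The same argument proves (8) with equalities throughout.

Let $K$ be the cone of $X\in\mathfrak a$ for which $\Lambda(e^{tX}P)$ is nondecreasing. By (a), $K\cup(-K)=\mathfrak a$. Also by (a), membership in $K$ is equivalent to $\Lambda(e^{tX}P)\ge\Lambda(P)$ for any single $t>0$ with $t\|X\|\le r$. Thus $K$ is closed. It is convex by (8) and the product formula
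$$e^{t(X+Y)}=\lim_{n\to\infty}(e^{tX/n}e^{tY/n})^n.$$

By (7), $K$ contains no $X_\nu$, while $\mathfrak a$ contains at least one. So $K$ is a proper closed convex cone, and it lies in a half-space $\{\lambda\ge0\}$ with $\lambda$ linear and nonzero. Since $K\cup(-K)=\mathfrak a$, it contains $\{\lambda>0\}$, and hence equals that half-space. Therefore $\mathfrak h_P=K\cap(-K)$ is a hyperplane containing no $X_\nu$.

Finally, let $X,Y\in\mathfrak h_P$. The equality form of (8) gives $\Lambda(e^{sX}e^{tY}e^{-sX}P)=\Lambda(P)$ for small $s,t$. Thus $e^{sX}Ye^{-sX}\in\mathfrak h_P$. Differentiating at $s=0$ gives $XY-YX\in\mathfrak h_P$.

(c) If $\Lambda(P)=\Lambda(Q)$, then $\Lambda(e^{tX}P)=\Lambda(e^{tX}Q)$ for small $t$, so $\mathfrak h_P=\mathfrak h_Q$. For the second claim, note that $e^{tMXM^{-1}}MP=Me^{tX}P$. By (3), this profile has the same value as $MP$ exactly when $e^{tX}P$ has the same value as $P$. ∎

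**Lemma 7.** *Suppose a neighbourhood of $I$ in $G$ is order-preserving, and $\mathfrak h_P=\{X\in\mathfrak g:\operatorname{tr}X=0\}$ whenever $\Lambda(P)>0$. Then $\Lambda$ is equivalent to a determinantal measure.*

*Proof.* We may assume $\Lambda\not\equiv0$.

*Step 1: choice of scale.* Fix $\nu$ and put $S_t=e^{tX_\nu}$, so that $\det S_t=e^{-(k-1)t}$. For $t\ge0$, the matrix $S_t$ is a product of noise matrices near $I$ and is therefore tolerated. Its corrections $g_t$ satisfy $g_{s+t}=g_s\circ g_t$. By Lemma 6(a) and (7), for each positive value $\tau$ of $\Lambda$, the function $t\mapsto g_t(\tau)$ decreases strictly and continuously to zero.

Fix a positive value $\tau_*$. For any positive value $\tau$, choose $s,t\ge0$ with $g_s(\tau)=g_t(\tau_*)$, and set
$$\varphi(\tau)=e^{(k-1)(s-t)},\qquad\varphi(0)=0.$$
Increasing $s$ increases the corresponding $t$ by the same amount, so $\varphi$ is well defined. Using a common $s$ for two values shows that $\varphi$ is strictly increasing. Also $\varphi(g_t(\tau))=\det(S_t)\varphi(\tau)$, so the range of $\varphi$ is an interval and $\varphi$ is continuous. Put $F=\varphi\circ\Lambda$.

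*Step 2: the scaling law.* We have $F(S_tP)=\det(S_t)F(P)$ whenever both arguments are profiles, for either sign of $t$. Every $M\in G$ near $I$ can be written as $S_te^X$, with $t$ small and $X\in\mathfrak g$ small and traceless. So for each $P$ with $\Lambda(P)>0$, equation (4) holds for all $M\in G$ near $I$. By (F3), the same is true when $\Lambda(P)=0$. It follows that $M\mapsto F(MP)/\det M$ is locally constant on
$$G(P)=\{M\in G:MP\in\mathcal P^k\}.$$

This set is connected. Given $M\in G(P)$, take a path $(M_s)_{0\le s\le1}$ from $I$ to $M$ in $G$. We have
$$M_sS_tP=e^{-t}M_sP+(1-e^{-t})\mathbf 1\nu^\top P.$$
For $s\in\{0,1\}$ this is a profile for all $t\ge0$, by convexity. For large $t$ it is a profile for all $s$, by compactness and openness. We obtain a path $I\to S_t\to MS_t\to M$ in $G(P)$. Hence (4) holds on all of $G(P)$.

*Step 3: dependence on the minors.* If $\wedge P=0$, choose $v\ne0$ with $v^\top P=0$. Summing over $\Omega$ gives $v^\top\mathbf 1=0$. The matrix $I+vv^\top\in G$ fixes $P$ and has determinant greater than one, so $F(P)=0$.

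If $\wedge Q=c\,(\wedge P)\ne0$ with $c>0$, then $P$ and $Q$ have the same row space. Thus $Q=MP$ with $\det M=c$ and $M\mathbf 1=\mathbf 1$, which gives $F(Q)=cF(P)$. So $N(c\,(\wedge P)):=cF(P)$ is well defined for $c\ge0$. Setting $N=0$ elsewhere completes the proof. ∎

### A.2 Proof of Theorem 1

Equations (4) and (6) show that (iii) implies (ii), and (ii) clearly implies (i). Assume (i).

For $u\in\mathbb R$, write $P_u=(1-u)P_0+uP_1$. Every $M\in G$ has the form (1) with real $\alpha,\beta$ and $\gamma>0$, and
$$(MP)_u=P_{\beta+\gamma u}.$$
The elements of determinant one are the *slides* $T_s:P\mapsto(P_s,P_{1+s})$. They satisfy $M^{-1}T_sM=T_{\gamma s}$.

*Step 1: every slide is order-preserving.* The condition $\alpha_1\beta_2\ne\alpha_2\beta_1$ says that $M_1$ and $M_2$ do not commute. Hence $(M_2M_1)^{-1}M_1M_2=T_\delta$ for some $\delta\ne0$, and $\gamma_1,\gamma_2<1$. By (F1),
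$$(M_2M_1M_1^n)^{-1}(M_1M_2M_1^n)=T_{\delta\gamma_1^n}$$
is order-preserving for every $n\ge0$.

Integer powers of an order-preserving slide are order-preserving, because the intermediate profiles lie in $\mathcal P^2$ by convexity. The integer multiples of the numbers $\delta\gamma_1^n$ are dense in $\mathbb R$. The claim follows from (F2).

*Step 2: every element of $G$ is order-preserving.* Suppose $M\in G$ has determinant $\gamma_2^j/\gamma_1^i$ for integers $i,j\ge0$. Then $M_1^iM=T_sM_2^j$ for some $s$. If $P,Q,MP,MQ$ are profiles, consider the pairs
$$(P,Q),\qquad(M_2^jP,\,M_2^jQ),\qquad(M_1^iMP,\,M_1^iMQ),\qquad(MP,MQ).$$
Consecutive pairs are ordered in the same way by $\Lambda$. This follows, in turn, from tolerance to $M_2$, Step 1, and tolerance to $M_1$. So $M$ is order-preserving. By the irrationality assumption, such matrices are dense in $G$, and (F2) proves the claim.

*Step 3: the possible subalgebras.* We now apply Lemma 6 with $\mathcal U=G$. Each $X\in\mathfrak g$ corresponds to an affine function $\xi$ through
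$$(1-u,\ u)\,X=\xi(u)\,(-1,\ 1),$$
and the slope of $\xi$ is $\operatorname{tr}X$. When $\Lambda(P)>0$, the line $\mathfrak h_P$ therefore consists either of the constant functions or of the functions vanishing at some $c(P)\in\mathbb R$. In the first case put $c(P)=\infty$.

For $c\in[0,1]$ and $\nu=(1-c,c)$, the matrix $X_\nu$ corresponds to $\xi(u)=c-u$. So Lemma 6(b) gives $c(P)\notin[0,1]$. By Lemma 6(c), $c(P)$ depends only on $\Lambda(P)$, and
$$c(MP)=\frac{c(P)-\beta}{\gamma}. \tag{9}$$

Let $S_t=e^{tX_\nu}$ with $\nu=(1/2,1/2)$. As $t$ runs over $[0,\infty)$, the value $\Lambda(S_tP)$ decreases strictly through all of $(0,\Lambda(P)]$, while
$$c(S_tP)-\tfrac12=e^t\big(c(P)-\tfrac12\big). \tag{10}$$
Hence one of the alternatives $c=\infty$, $c<0$ and $c>1$ holds on the whole set $\{\Lambda>0\}$.

*Step 4: the resulting measures.* If $c=\infty$, Lemma 7 gives a determinantal measure.

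Suppose $c<0$. Put $F(P)=-1/c(P)$ where $\Lambda(P)>0$, and $F(P)=0$ elsewhere. By (10), $F=\varphi\circ\Lambda$ for a strictly increasing $\varphi$ whose range is an interval. So $F$ is equivalent to $\Lambda$.

For $\Lambda(P)>0$, let $L$ be the oriented line from $P_0$ to $P_1$, and set $C=P_{c(P)}$. Then
$$F(P)=\frac{\|P_1-P_0\|}{\|P_0-C\|}=\frac{\|P_1-C\|}{\|P_0-C\|}-1.$$
Any other profile with the same oriented line is $MP$ for some $M\in G$. It has positive value by (F3), and it yields the same point $C$ by (9). Every point of $L\cap\mathcal P$ is the first row of such a profile, and $c<0$ for all of them. So $C$ precedes $L\cap\mathcal P$, and $F$ is a ratio measure. The case $c>1$ is the mirror image.

Finally, a symmetric ratio measure satisfies (6) both with $\beta$ and with $\alpha$ in the denominator. Taking $\alpha\ne\beta$ shows that it is identically zero, and hence determinantal. ∎

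### A.3 Proof of Corollary 2

(a) Sufficiency follows from (4) and (5). Conversely, suppose the gap is noise-tolerant. It is symmetric, so by Theorem 1 it is invariant under slides. Thus
$$|\theta(P_{1/2})-\theta(P_0)|=|\theta(P_1)-\theta(P_{1/2})|.$$
Either $\theta(P_{1/2})$ is the average of $\theta(P_0)$ and $\theta(P_1)$, or $\theta(P_0)=\theta(P_1)$. In the second case the gap at $P$ is zero, so by (F3) it is also zero at the noisy profile $(P_0,P_{1/2})$. The midpoint identity therefore holds in both cases. By continuity $\theta$ is affine, and an affine function of a distribution on $\Omega$ is an expectation.

(b) Suppose such a measure exists, and let $\theta(P_0)=\theta(P_1)$. For $0<u<1$, the profile $(P_0,P_u)$ is a noisy version of $P$. By (F3), $\theta(P_u)=\theta(P_0)$. So the level sets are convex.

Conversely, suppose the level sets are convex. We first recall the standard argument that they are hyperplane sections. The function $\theta$ is monotone on each segment. So for any attained value $t$, the sets $\{\theta<t\}$ and $\{\theta>t\}$ are open, convex and disjoint. Their union is dense by assumption. A dense open convex subset of an open convex set is the whole set, so neither of the two can be empty. Separate them by a hyperplane. Each is dense in its own open side of $\mathcal P$, and so equals that side. Hence $\{\theta=t\}$ is the hyperplane section.

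Let $w(x)$ be the distance from $x$ to the complement of $\mathcal P$ in its affine hull. For a line $L$, integrate with respect to arc length and set
$$R(L)=\iint_{(L\cap\mathcal P)^2}w(x)\,w(y)\min\{1,|\theta(x)-\theta(y)|\}\,dx\,dy.$$
The integrand extends by zero to a continuous function of compact support, so $R$ is bounded and continuous in $L$.

For $P_0\ne P_1$, let $L$ be their line and put $F(P)=\|P_1-P_0\|\,R(L)$. Put $F(P)=0$ when $P_0=P_1$. Then $F$ is continuous and satisfies (4). For $P_0\ne P_1$, it vanishes exactly when $\theta$ is constant on $L\cap\mathcal P$. Since the level sets are hyperplane sections, this happens exactly when $\theta(P_0)=\theta(P_1)$. ∎

### A.4 Proof of Theorem 3

(a) Fix a small $\varepsilon>0$, and let $S=(1-\varepsilon)I+\varepsilon\mathbf 1\pi^\top$. This matrix has positive entries. So for all $M\in G_\pi$ near $I$, both $S$ and $SM$ are tolerated noise matrices. By (F1), $M=S^{-1}(SM)$ is order-preserving, and Lemma 6 applies to $G_\pi$.

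Restriction to $\{x:\pi^\top x=0\}$ identifies $\mathfrak g_\pi$ with the algebra of all $(k-1)\times(k-1)$ matrices. This identification preserves traces and sends $X_\pi$ to $-I$.

Suppose $\Lambda(P)>0$. By Lemma 6(b), $\mathfrak g_\pi=\mathfrak h_P\oplus\mathbb RX_\pi$. Since $X_\pi$ is central, every commutator in $\mathfrak g_\pi$ is a commutator of elements of $\mathfrak h_P$, and so lies in $\mathfrak h_P$. Commutators span the traceless matrices. Therefore
$$\mathfrak h_P=\{X\in\mathfrak g_\pi:\operatorname{tr}X=0\}. \tag{11}$$

Suppose also that $v^\top P=0$ for some $v\ne0$, so that $v^\top\mathbf 1=0$. The matrix $X=(v-(\pi^\top v)\mathbf 1)v^\top$ lies in $\mathfrak g_\pi$ and satisfies $XP=0$. Hence $X\in\mathfrak h_P$. But $\operatorname{tr}X=\|v\|^2\ne0$, which contradicts (11).

(b) Sufficiency is (4). For necessity, the same matrix $S$ shows that Lemma 6 applies to $G$. Let $\Lambda(P)>0$. By (11), the hyperplane $\mathfrak h_P\subset\mathfrak g$ contains the traceless elements of $\mathfrak g_\pi$ for every positive $\pi$.

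Let $v^\top\mathbf 1=0$. Since $k\ge3$, there is a nonconstant vector $x$ with $v^\top x=0$. For every $\pi$, the matrix $(x-(\pi^\top x)\mathbf 1)v^\top$ is a traceless element of $\mathfrak g_\pi$. Subtracting two of these with different values of $\pi^\top x$ shows that $\mathbf 1v^\top\in\mathfrak h_P$.

Now any traceless $X\in\mathfrak g$ is the sum of $\mathbf 1(\pi^\top X)$ and a traceless element of $\mathfrak g_\pi$. Thus $\mathfrak h_P$ is the traceless part of $\mathfrak g$, and Lemma 7 completes the proof. ∎

### A.5 Proof of Theorem 4

All matrices in this proof act on $V$. The function $\operatorname{osc}$ is a norm on $V$, and difference-based measures are defined on its open unit ball. Noise matrices do not increase this norm, so their determinants are at most one.

**(ii) implies (i).** Rescale $B$ so that $\operatorname{tr}B=-1$. Then $e^{-t_M}=\det M$. Using the given inner product, define the positive definite quadratic form
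$$q(v)=\int_0^\infty\|e^{sB}v\|^2\,ds.$$
For $v\ne0$, the function $t\mapsto q(e^{tB}v)=\int_t^\infty\|e^{sB}v\|^2ds$ decreases strictly from $\infty$ to $0$. Let $t(v)$ be the point where it equals one. Put $F(v)=e^{t(v)}$ and $F(0)=0$.

For $\tau>0$, the sign of $F(v)-\tau$ is that of $q(e^{(\log\tau)B}v)-1$. Hence $F$ is continuous and its sublevel sets are ellipsoids. It is clearly faithful. Each $O_M$ preserves $q$ and commutes with $B$, so $t(Mv)=t(v)-t_M$. This is (4).

**(i) implies (ii).** We use two elementary facts. First, linear maps that preserve a common symmetric convex body preserve a common inner product, namely that of the body's John ellipsoid.

Second, if every finite subset of a set of matrices preserves some inner product, then so does the whole set. To see this, choose a finite subset whose space of invariant symmetric bilinear forms has the least dimension. Adding a further matrix cannot shrink this space, so all its forms are invariant under the whole set.

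Let $D\in\mathcal M$ have positive entries. It strictly contracts $\operatorname{osc}$, so its eigenvalues on $V$ have modulus less than one. The real Jordan decomposition gives
$$D=Ee^B,$$
where $E$ commutes with $B$, the set $\{E^n:n\in\mathbb Z\}$ is bounded, and $B$ has real negative eigenvalues.

*Step 1: noise maps small sublevel sets onto sublevel sets.* For $\tau>0$, define
$$Z_\tau=\{v:\operatorname{osc}(v)\le\tfrac12,\ \Lambda(v)\le\tau\},\qquad C_\tau=\operatorname{conv}(Z_\tau\cup-Z_\tau).$$
The sets $Z_\tau$ are compact neighbourhoods of zero. Since $\Lambda$ is faithful, they shrink to $\{0\}$ as $\tau\to0$. The convex bodies $C_\tau$ are nested, so
$$\operatorname{vol}C_\sigma\le\operatorname{vol}C_\tau\quad\Longrightarrow\quad C_\sigma\subseteq C_\tau. \tag{12}$$

For $M\in\mathcal M$, the function $g_M$ is strictly increasing and maps the range of $\Lambda$ onto the range of $\Lambda\circ M$. Both ranges are intervals, so $g_M$ is a homeomorphism between them that fixes zero.

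For small $\tau$ we have $MZ_\tau=Z_{g_M(\tau)}$. The forward inclusion is immediate from (2). For the reverse inclusion, every $w\in Z_{g_M(\tau)}$ is small enough that $\operatorname{osc}(M^{-1}w)\le1/2$, and then (2) gives $\Lambda(M^{-1}w)\le\tau$.

Let $\Gamma$ be the group generated by $\mathcal M$. Composing these identities and their inverses shows that each $R\in\Gamma$ maps $C_\tau$ onto some $C_{\tau'}$, provided $\tau$ is small enough depending on $R$.

*Step 2: every $M\in\mathcal M$ commutes with $B$.* By Step 1 and (12), any finitely many elements of $\Gamma$ with determinant one preserve a common $C_\tau$. By the two facts above, the subgroup of all such elements preserves an inner product, and is therefore bounded.

In particular, $D^nMD^{-n}M^{-1}$ is bounded over $n\in\mathbb Z$. Hence so is
$$e^{nB}Me^{-nB}=E^{-n}(D^nMD^{-n})E^n.$$
The left side is $e^{n\operatorname{ad}B}M$, where the operator $\operatorname{ad}B:X\mapsto BX-XB$ has real eigenvalues. Boundedness in both directions forces the components of $M$ in the generalised eigenspaces for nonzero eigenvalues to vanish. What remains is a bounded polynomial in $n$, which must be constant. Its linear coefficient is $BM-MB$, so $BM=MB$.

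*Step 3: the remaining factors are orthogonal.* For $R\in\Gamma$, put
$$t_R=\frac{\log\det R}{\operatorname{tr}B},\qquad O_R=e^{-t_RB}R.$$
By Step 2, $R\mapsto O_R$ is a homomorphism. Each $O_R$ commutes with $B$ and has determinant one. Also $t_D=1$, and $t_M\ge0$ for $M\in\mathcal M$.

Fix a finite set $\mathcal M_0\subseteq\mathcal M$ containing $D$. By Step 1 and (12), there is $\tau_0>0$ such that each $M\in\mathcal M_0$ maps each $C_\tau$ with $\tau\le\tau_0$ onto some $C_{\tau'}$ with $\tau'\le\tau$. Let $C=C_{\tau_0}$. For every product $W$ of members of $\mathcal M_0$, the body $WC$ is then one of the $C_\tau$.

Take $n=\lfloor t_W\rfloor$. Then $\det W\le\det D^n$, so (12) gives $D^{-n}WC\subseteq C$. Consequently
$$O_W=e^{-(t_W-n)B}\,E^n\,(D^{-n}W)$$
is bounded uniformly in $W$.

The closed convex hull of $\bigcup_WO_WC$ is thus a symmetric convex body. Each $O_M$ with $M\in\mathcal M_0$ maps it into itself, and hence onto itself because $\det O_M=1$. So these matrices preserve a common inner product. Since $\mathcal M_0$ was arbitrary, one inner product is preserved by all the $O_M$ with $M\in\mathcal M$. ∎

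### A.6 Proof of Proposition 5

Each entry of $Mp$ is an average of entries of $p$, which gives the upper bound. Noise lowers a largest entry by at most $\rho\operatorname{osc}(p)$, and raises a smallest entry by at most the same amount. This gives the lower bound.

Now let $M$ mix groups 1 and 2 with $\alpha=\beta=\rho$, and leave the other groups unchanged. On $V$, it fixes the nonzero class of $e_3$ and multiplies the class of $e_1-e_2$ by $1-2\rho$. By faithfulness and homogeneity, small positive multiples of these vectors give the ratios $1$ and $1-2\rho$. ∎
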